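\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\AWGNC}{\mathrm{AWGNC}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\maxfrac}{\textup{max-frac}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bW}{\bm{W}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bpi}{\bm{\pi}}
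\newcommand{\bze}{\bm{\zeta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}

\title{\bf Finite AWGNC and BSC Pseudocodeword Redundancies\\
Can Be Exponential in the Code Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{pseudocodeword redundancy} of a binary linear code counts the
parity checks needed to raise the minimum pseudoweight to the minimum
distance $d$. At length $n$ it is either infinite or less than $2^n$. This
paper shows that, for both the AWGNC and the BSC, this trivial bound is sharp
up to a constant factor in the exponent. For the AWGNC, finite values of size
$2^{\Omega(n)}$ occur for every fixed $d\ge 9$, at rates arbitrarily close to
one. For the BSC they occur among asymptotically good codes. In fact, for each
fixed $\lambda\in(1/2,1)$ there are such codes for which $2^{\Omega(n)}$ checks
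are needed just to exceed pseudoweight $\lambda d$. The two constructions are
probabilistic. Together they show that neither of the two redundancies is
bounded by a polynomial in the other one and the length.
\end{abstract}


\section{Introduction}

A linear-programming (LP) decoder for a binary linear code $\code$ works with
a particular parity-check matrix $\bH$, and its failures are governed by the
pseudocodewords of that matrix~\cite{FWK,VK}. The minimum \emph{pseudoweight}
of $\bH$~\cite{FKKR} takes the place that the minimum distance $d$ has under
maximum-likelihood decoding. There is one version for the additive white
Gaussian noise channel (AWGNC), one for the binary symmetric channel (BSC) and
one for the binary erasure channel (BEC). Each is at most $d$, and each may
grow when redundant rows are appended to $\bH$. The \emph{pseudocodeword
redundancy} $\rho(\code)$ is the least number of rows with which the value $d$
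is reached, or $\infty$ if it is never reached.

For the BEC this is the stopping redundancy of Schwartz and Vardy~\cite{SV}.
It is always finite, it is polynomial in the length $n$ when $d$ is fixed, and
it is exponential when both the code and its dual are asymptotically good.
Kelley and Sridhara~\cite{KS} took up the BSC. Zumbr\"agel, Flanagan and
Skachek~\cite{ZFS} sorted codes into four classes, of which \emph{class~1}
consists of the codes for which redundant rows are both necessary and
sufficient. They computed the redundancies of the codes of length at most $9$
for the AWGNC and at most $8$ for the BSC. No code in these computations needs
more than two redundant rows on either channel. The same authors proved
in~\cite{ZSF} that the AWGNC and BSC minimum pseudoweights stay bounded when
the dual distance is linear in $n$. Hence most codes, and in particular the
exponential examples of~\cite{SV} just mentioned, have infinite redundancy on
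these two channels. Upper bounds and exact values for special families are
given in~\cite{KS,ZSF,LZGW}.

This leaves open how many rows a code of class~1 can require. To our
knowledge, no family was known whose AWGNC or BSC redundancy is finite but
superpolynomial. We show that on both channels the largest finite value at
length $n$ is $2^{\Theta(n)}$. For the BSC our codes have linear minimum
distance, and this is necessary. For the AWGNC any fixed distance $d\ge9$
suffices, although at a fixed distance a finite BEC, BSC or max-fractional
redundancy is always polynomial. Both of our families have stopping redundancy
$O(n)$, so the lower bounds cannot be obtained by counting stopping sets.

Section~\ref{sec:settings} fixes the notation. Section~\ref{sec:basic}
contains the polynomial upper bounds and a construction common to both
channels. The main results are Theorem~\ref{thm:bsc} in Section~\ref{sec:bsc}
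and Theorem~\ref{thm:awgnc} in Section~\ref{sec:awgnc}. They are compared in
Section~\ref{sec:comparison}.


\section{General Settings}\label{sec:settings}

All codes are binary and linear, and $[n,k,d]$ stands for length, dimension
and minimum distance. The Hamming weight is denoted by $\wt$. For a real vector
$\bx$ we write $|\bx|=\sum_i|x_i|$ and $\|\bx\|^2=\sum_ix_i^2$. For a set $T$
of coordinates and a binary word $\bh$ we put
\[ \bx(T)=\sum_{i\in T}x_i\,,\qquad \bx(\bh)=\bx(\supp\bh)\,. \]
A \emph{probability vector} is a nonnegative vector with $|\bx|=1$.

A nonnegative vector $\bx$ \emph{satisfies} the word $\bh$ if
\begin{equation}\label{eq:cone}
  2x_i\le \bx(\bh)\qquad\text{for all } i\in\supp\bh\,.
\end{equation}
The \emph{fundamental cone} $\cK(\bH)$ consists of the nonnegative vectors that
satisfy all rows of $\bH$. Its elements are the \emph{pseudocodewords}. We
write $\cK^*(\code)$ for the cone obtained when all words of $\code^\perp$ are
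used as rows. It contains the codewords of $\code$.

For a nonnegative $\bx$ and an integer $s$, let $\Phi_{\bx}(s)$ be the sum of
the $s$ largest entries of $\bx$, and interpolate linearly between integers.
The pseudoweights of $\bx\neq\bm0$ are~\cite{FKKR,VK}
\[ \w_{\BEC}(\bx)=|\supp\bx|\,,\quad
   \w_{\AWGNC}(\bx)=\frac{|\bx|^2}{\|\bx\|^2}\,,\quad
   \w_{\BSC}(\bx)=2\,\Phi_{\bx}^{-1}\Big(\frac{|\bx|}{2}\Big)\,,\quad
   \w_{\maxfrac}(\bx)=\frac{|\bx|}{\max_ix_i}\,. \]
Thus
\begin{equation}\label{eq:convex}
  \w_{\AWGNC}(\bx)\ge d\iff\sqrt d\,\|\bx\|\le|\bx|\,,\qquad
  \w_{\BSC}(\bx)\ge d\iff 2\,\Phi_{\bx}(d/2)\le|\bx|\,.
\end{equation}
Since $\|\bx\|$ and $\Phi_{\bx}(d/2)$ are subadditive in $\bx$, each of these
two conditions is preserved under sums of nonnegative vectors.

For each pseudoweight $\w$, let $\w^{\min}(\bH)$ be its minimum on
$\cK(\bH)\setminus\{\bm0\}$. The corresponding redundancy of an $[n,k,d]$ code
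is
\[ \rho(\code)=\inf\{\,\text{number of rows of }\bH \;:\;
   \ker\bH=\code,\ \w^{\min}(\bH)=d\,\}\,. \]
It is finite exactly when $\w(\bx)\ge d$ for all nonzero
$\bx\in\cK^*(\code)$. In that case
\begin{equation}\label{eq:trivial}
  n-k\le\rho(\code)\le 2^{n-k}-1\,.
\end{equation}
One always has $\rho_{\BEC}\le\rho_{\AWGNC}\le\rho_{\maxfrac}$ and
$\rho_{\BEC}\le\rho_{\BSC}\le\rho_{\maxfrac}$, see~\cite{ZFS}.

Besides the usual Chernoff bounds we use Hoeffding's
inequality~\cite{Hoeffding}. It says that a sum of independent variables with
values in $[0,b_i]$ falls below its mean by $\gamma$ or more with probability
at most $\exp(-2\gamma^2/\sum_ib_i^2)$. The same bound, with $b_i=1$, holds for
sampling zeros and ones without replacement.


\section{Basic Results}\label{sec:basic}

A standard duality argument shows where exponential examples cannot be found.

\begin{proposition}\label{prop:upper}
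  Let $\code$ be an $[n,k,d]$ code. If $\rho_{\maxfrac}(\code)$ is finite, it
  is at most $n^2+n$. If $\rho_{\BSC}(\code)$ is finite, it is at most
  $n^2\binom{n}{\lfloor d/2\rfloor}+n$.
\end{proposition}

\begin{proof}
  By Farkas' lemma, a homogeneous linear inequality that holds on
  $\cK^*(\code)$ is a nonnegative combination of the inequalities defining this
  cone. By Carath\'eodory's theorem, $n$ of them are enough. Hence it follows
  from nonnegativity and at most $n$ dual codewords.

  The condition $\w_{\maxfrac}(\bx)\ge d$ consists of the $n$ inequalities
  $dx_i\le|\bx|$. The condition $\w_{\BSC}(\bx)\ge d$ consists of the
  inequalities $2\bx(T)\le|\bx|$ if $d$ is even, and $2\bx(T)+x_i\le|\bx|$ if
  $d$ is odd, where $|T|=\lfloor d/2\rfloor$ and $i\notin T$. Take at most $n$
  rows for each inequality, together with a basis of $\code^\perp$.
\end{proof}

Both of our families arise from a coset $A=\bu+D$ of a subspace
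$D\subseteq\ff_2^N$. For positive integers $\mu,j,d$, let $\code(A;\mu,j,d)$ be
the code with the words
\[ \big(\,\underbrace{\bc,\dots,\bc}_{\mu}\;\big|\;
   \underbrace{\langle\bu,\bc\rangle,\dots,\langle\bu,\bc\rangle}_{j}\;\big|\;
   \underbrace{b,\dots,b}_{d}\;\big|\;0,\dots,0\,\big)\,,
   \qquad \bc\in D^\perp,\ b\in\ff_2\,. \]
Its dimension is $N-\dim D+1$. The third part will fix the minimum distance.
The fourth part, which may be empty, only adjusts the length. For $\bx\in\rr^N$
and $t\in\rr$, let $[\bx,t]$ be the vector with $\mu$ copies of $\bx$ in the
first part, $j$ copies of $t$ in the second part, and zeros elsewhere. We call
$(\bx,t)$ \emph{admissible} if $\bx$ is nonnegative and satisfies every
$\bh\in D$, and $0\le t\le\bx(\ba)$ for every $\ba\in A$.

Repeated coordinates and direct sums are handled in part~(a) of the next lemma
much as in~\cite{ZSF,LZGW}.

\begin{lemma}\label{lem:reduction}
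  Let $\code=\code(A;\mu,j,d)$, and let $\w$ be the AWGNC or the BSC
  pseudoweight.
  \begin{enumerate}
  \item[(a)] If $\w([\bx,t])\ge d$ for all admissible pairs with
    $\bx\ne\bm0$, then $\code$ has minimum distance $d$ and $\rho(\code)$ is
    finite.
  \item[(b)] Let $(\bx,t)$ be a random nonnegative pair such that
    $t\ge\max_ix_i>0$ and $\w([\bx,t])\le d'$ always hold. Suppose that, for
    some $\eta>0$,
    \[ \Pr[\,\bx\text{ does not satisfy }\bh\,]\le\eta\quad(\bh\in D)\,,\qquad
       \Pr[\,\bx(\ba)<t\,]\le\eta\quad(\ba\in A)\,. \]
    Then $\w^{\min}(\bH)\le d'$ for every parity-check matrix $\bH$ of $\code$
    with fewer than $1/\eta$ rows.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The dual codewords of weight $1$ and $2$ force a vector of
  $\cK^*(\code)$ to be the sum of some $[\bx,t]$ and a nonnegative multiple of
  the indicator vector of the third part. The words $(\bh,0)$ for $\bh\in D$
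  and $(\ba,1)$ for $\ba\in A$, placed on one copy of each coordinate, are dual
  codewords. So $(\bx,t)$ is admissible, and in particular $t=0$ if
  $\bx=\bm0$. By~\eqref{eq:convex}, every nonzero vector of $\cK^*(\code)$ has
  pseudoweight at least $d$. This includes the nonzero codewords, one of which
  has weight $d$.

  (b) Given a row of $\bH$, discard its last two parts and add up, modulo $2$,
  the entries on the copies of each coordinate. The reduced word has the form
  $(\bh,0)$ with $\bh\in D$ or $(\ba,1)$ with $\ba\in A$. Since
  $t\ge\max_ix_i$, the pair $(\bx,t)$ satisfies $(\ba,1)$ as soon as
  $\bx(\ba)\ge t$. Hence, with positive probability, $(\bx,t)$ satisfies all
  reduced rows. Then $[\bx,t]\in\cK(\bH)$. Indeed, inequality~\eqref{eq:cone}
  is trivial at a zero entry, and also at a position of which the row contains
  a second copy. At any other position it follows from the inequality for the
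  reduced row.
\end{proof}

\begin{lemma}\label{lem:avoid}
  Suppose that $D^\perp$ has no nonzero word of weight at most $\tau+1$. Then
  every admissible pair fulfils $2t\le|\bx|-\bx(T)$ for all sets $T$ with
  $|T|\le\tau$.
\end{lemma}

\begin{proof}
  A uniformly random $\ba\in A$ is uniformly distributed on any $\tau+1$
  coordinates. Conditioned on vanishing on $T$, it therefore contains each
  coordinate outside $T$ with probability $1/2$. Now average the inequality
  $t\le\bx(\ba)$.
\end{proof}

Thus the full set of checks can avoid the largest entries of $\bx$, wherever
they lie. We will see that a subexponential set of checks cannot do so when
linearly many large entries are placed at random.


\section{Codes with Exponential BSC Redundancy}\label{sec:bsc}

\begin{theorem}\label{thm:bsc}
  For every $\lambda\in(1/2,1)$ there is a $\delta>0$ such that, for all
  sufficiently large $n$, there is an $[n,k,d]$ code $\code$ with
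  $k\ge\delta n$, $d\ge\delta n$ and the following properties.
  \begin{enumerate}
  \item[(a)] $\rho_{\BSC}(\code)$ is finite.
  \item[(b)] Every parity-check matrix $\bH$ of $\code$ with fewer than
    $2^{\delta n}$ rows has $\w^{\min}_{\BSC}(\bH)\le\lambda d$. In particular,
    $\rho_{\BSC}(\code)\ge2^{\delta n}$.
  \item[(c)] $\rho_{\BEC}(\code)\le n$ and $\rho_{\AWGNC}(\code)=\infty$.
  \end{enumerate}
\end{theorem}

\subsection{A Low-Density Matrix}

It is known that expansion prevents a pseudocodeword from concentrating on few
coordinates; see~\cite{FMSSW} and~\cite[Theorems~1.3 and~8.1]{BA}. We need a
version of this fact with a nearly optimal constant.

\begin{lemma}\label{lem:ldpc}
  Fix $0<\varepsilon<1/10$ and $0<\alpha\le\varepsilon/12$. Let $\Delta$ be a
  sufficiently large integer, and let $N$ be a sufficiently large multiple of
  $\Delta$. Put $c=\lceil\sqrt\Delta\rceil$ and
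  $\tau=\lfloor\alpha N/\Delta\rfloor$. Then there is a binary
  $(cN/\Delta)\times N$ matrix $\bH_0$ such that
  \begin{enumerate}
  \item[(a)] $\bx(T)\le\frac{1+\varepsilon}{1-3\varepsilon}\,\alpha\,|\bx|$
    whenever $\bx\in\cK(\bH_0)$ and $|T|\le\tau$;
  \item[(b)] every nonzero word in the row space of $\bH_0$ has weight at least
    $\Delta-c$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We use Gallager's ensemble~\cite{Gallager}. There are $c$ independent layers.
  In each layer the $N$ columns are distributed uniformly at random over
  $b=N/\Delta$ rows with $\Delta$ places each. We claim that, with probability
  more than $1/2$, the following two statements hold.
  \begin{enumerate}
  \item[(E1)] Every set of $s\le\tau$ columns meets at least
    $(1-\varepsilon)cs$ rows.
  \item[(E2)] For every set $T$ of $\tau$ columns, at most $\varepsilon\tau$
    columns outside $T$ lie in more than $(1+\varepsilon)\alpha c$ of the rows
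    that meet $T$.
  \end{enumerate}

  For (E1), fix $s$ columns, put $z=s\Delta/N\le\alpha$, and reveal their $cs$
  places one at a time. Each place falls into a row already used with
  conditional probability at most $s\Delta/(N-2\tau)\le2z$. So this happens
  more than $\varepsilon cs$ times with probability at most
  $(2ez/\varepsilon)^{\varepsilon cs}\le(z/2\alpha)^{\varepsilon cs}$. There are
  at most $(e\Delta/z)^s$ sets of size $s$. Hence (E1) fails with probability
  at most $\sum_{s\ge1}(e\Delta2^{-\varepsilon c}/\alpha)^s$, which is less than
  $1/4$ for large $\Delta$.

  For (E2), fix $T$ and a disjoint set $E$ of size
  $\lceil\varepsilon\tau\rceil$, and reveal the places of $T$ first. Each of
  the $c|E|$ places of $E$ then falls into a row meeting $T$ with conditional
  probability at most $\tau\Delta/(N-2\tau)\le(1+\varepsilon/2)\alpha$. This
  happens more than $(1+\varepsilon)\alpha c|E|$ times with probability at most
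  $\exp(-c_1c\tau)$, where $c_1>0$ depends only on $\varepsilon$ and $\alpha$.
  The number of pairs $(T,E)$ is at most
  $(eN/\tau)^{2\tau}=\exp(O(\tau\log\Delta))$. As $c\ge\sqrt\Delta$, the claim
  follows.

  Next we deduce (a) from (E1) and (E2). We may assume that $T$ holds the
  $\tau$ largest entries of $\bx$. For a row $\bh$ that meets $T$, let
  $x_{\bh}$ be the largest entry of $\bx$ on $T\cap\supp\bh$. Apply (E1) to the
  sets $\{i\in T:x_i>\xi\}$ and integrate over $\xi\ge0$. This gives
  $\sum_{\bh}x_{\bh}\ge(1-\varepsilon)c\,\bx(T)$. The exceptional set $E$ of
  (E2) has $\bx(E)\le\varepsilon\,\bx(T)$, since no entry outside $T$ exceeds
  $\bx(T)/\tau$. Summing~\eqref{eq:cone} over the rows that meet $T$, we obtain
  \[ 2(1-\varepsilon)c\,\bx(T)\le\sum_{\bh}\bx(\bh)
     \le c\,\bx(T)+c\,\varepsilon\,\bx(T)+(1+\varepsilon)\alpha c\,|\bx|\,, \]
  which is (a).

  It remains to show that (b) fails with probability $O(1/N)$, for fixed
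  $\Delta\ge2c+1$. The rows of each layer add up to the all-ones word. So, up to
  adding this word, every element of the row space is a sum that uses at most
  $b/2$ rows of each layer. The empty sum causes no difficulty. Consider a sum
  in which the largest number of rows from one layer is $s\ge1$. Counting the
  optional all-ones word, there are at most
  $2\big((s+1)\binom bs\big)^c$ such sums. Given the other layers, a layer with
  $s$ rows contributes a uniformly random word of weight $s\Delta$, and there
  are $\binom N{s\Delta}\ge\binom bs^\Delta$ of these. Only
  $O(N^{\Delta-c-1})$ words have weight less than $\Delta-c$. The failure
  probability is therefore at most
  \[ O(N^{\Delta-c-1})\sum_{1\le s\le b/2}(s+1)^c\binom bs^{c-\Delta}
     =O(N^{\Delta-c-1})\cdot O\big(b^{c-\Delta}+b^{c+1}b^{2(c-\Delta)}\big)
     =O(1/N)\,. \qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bsc}}

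Choose $\varepsilon\in(0,1/10)$ with
$\lambda(1-5\varepsilon)/(1+\varepsilon)>1/2$, and put
\[ \mu=\lceil6/\varepsilon\rceil\,,\qquad j=2\mu-1\,,\qquad
   \alpha=\frac{1-5\varepsilon}{2\mu}\le\frac{\varepsilon}{12}\,. \]
Then choose $\gamma>0$ with
\begin{equation}\label{eq:gamma}
  \frac12+4\mu\gamma<\frac{\lambda(1-5\varepsilon)}{1+\varepsilon}\,.
\end{equation}
Let $\Delta$ be a large constant, take $\bH_0$ from Lemma~\ref{lem:ldpc}, and
let $D$ be its row space. For a uniformly random $\bu$, the coset $A=\bu+D$
contains a word of weight less than $(\frac12-\gamma)N$ with probability at most
$2^{cN/\Delta}\exp(-2\gamma^2N)<1$. Fix a coset without such a word, and let
\[ \code=\code(A;\mu,j,d)\,,\qquad d=2\mu\tau\,. \]
As $N$ runs through the multiples of $\Delta$, the numbers $\mu N+j+d$ have
bounded gaps. So every large length $n$ is reached with $O(1)$ zero
coordinates. Both $d$ and $k\ge N(1-c/\Delta)$ are linear in $n$.

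\medskip\emph{Part (a).} We have
$\frac{1+\varepsilon}{1-3\varepsilon}\,\alpha\le\frac{1-\varepsilon}{2\mu}
\le\frac1{2\mu+1}$. Thus Lemma~\ref{lem:ldpc}(a) gives
\begin{equation}\label{eq:top}
  2\mu\,\bx(T)\le|\bx|-\bx(T)\qquad\text{for }\bx\in\cK(\bH_0),\ |T|\le\tau\,.
\end{equation}
In particular, every nonzero $\bx\in\cK(\bH_0)$ has at least $(2\mu+1)\tau$
nonzero entries. This applies to the nonzero words of $D^\perp$, so
Lemma~\ref{lem:avoid} is available.

Let $(\bx,t)$ be admissible, let $T$ hold the $\tau$ largest entries of $\bx$,
and put $S=|\bx|-\bx(T)$. Then $t\le S/2$ and $\mu\,\bx(T)\le S/2$. Since
$d/2=\mu\tau$, we have $\Phi_{[\bx,t]}(d/2)\le jt+\mu\,\bx(T)$, and so
\[ 2\,\Phi_{[\bx,t]}(d/2)-\big|[\bx,t]\big|\le jt+\mu\,\bx(T)-\mu S
   \le\Big(\frac{2\mu-1}{2}+\frac12-\mu\Big)S=0\,. \]
By~\eqref{eq:convex} and Lemma~\ref{lem:reduction}(a), the code has minimum
distance $d$ and $\rho_{\BSC}(\code)$ is finite.

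\medskip\emph{Part (b).} We use a randomized form of the two-valued vectors
of~\cite[Lemma~3.4]{ZSF}. Let $T$ be a uniformly random set of
$\tau'=\lfloor\lambda\tau\rfloor-2$ coordinates. Let $\bx$ be equal to
$L=\Delta-c-1$ on $T$ and to $1$ elsewhere, and put
$t=(\frac12-2\gamma)|\bx|$. Then $t\ge L$ for large $N$. By
Lemma~\ref{lem:ldpc}(b), the vector $\bx$ satisfies every $\bh\in D$. A fixed
$\ba\in A$ meets $T$ in at least $(\frac12-2\gamma)\tau'$ coordinates, except
with probability at most $\eta=\exp(-2\gamma^2\tau')$. When it does,
\[ \bx(\ba)\ge(\tfrac12-\gamma)N+(L-1)(\tfrac12-2\gamma)\tau'\ge t\,. \]

The ratio $\beta=\bx(T)/|\bx|=L\tau'/(N+(L-1)\tau')$ tends to
$\lambda\alpha/(1+\lambda\alpha)$ if first $N$ and then $\Delta$ tend to
infinity. By~\eqref{eq:gamma} we may therefore assume that
$2\mu\beta\ge\frac12+4\mu\gamma$. It follows that
\[ \mu\,\bx(T)+jt\ge\big(\mu\beta+\mu-\tfrac12-4\mu\gamma\big)|\bx|
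   \ge\mu(1-\beta)|\bx|\,. \]
Hence $\mu\tau'+j$ entries of $[\bx,t]$ carry at least half of its sum, and
$\w_{\BSC}([\bx,t])\le2(\mu\tau'+j)\le\lambda d$. As $1/\eta=2^{\Omega(n)}$,
Lemma~\ref{lem:reduction}(b) proves~(b).

\medskip\emph{Part (c).} Take the rows of $\bH_0$, the row $(\bu,1)$, chains of
rows of weight $2$ that link the copies of each coordinate, and one row of
weight $1$ for each zero coordinate. This is a parity-check matrix of $\code$
with at most $n$ rows. If a nonzero pseudocodeword is nonzero on the first part,
it has at least $\mu(2\mu+1)\tau\ge d$ nonzero entries. Otherwise its support is
the third part. So $\rho_{\BEC}(\code)\le n$.

Finally, let $\bx$ be the all-ones vector and $t=(\frac12-\gamma)N$. This pair
meets the conditions of Lemma~\ref{lem:reduction}(b) for every $\eta>0$, and
$\w_{\AWGNC}([\bx,t])\le(\mu N+jt)^2/(jt^2)=O(1)$. So
$\rho_{\AWGNC}(\code)=\infty$ for large $n$. \qed


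\section{Codes of Fixed Distance with Exponential AWGNC
  Redundancy}\label{sec:awgnc}

\begin{theorem}\label{thm:awgnc}
  For every integer $d\ge9$ and every $R<1$ there is a $\delta>0$ such that,
  for all sufficiently large $n$, there is an $[n,k,d]$ code $\code$ with
  $k\ge Rn$ and
  \[ 2^{\delta n}\le\rho_{\AWGNC}(\code)<\infty\,,\qquad
     \rho_{\BSC}(\code)\le4n\,. \]
\end{theorem}

The plan is as follows. We first build a coset which forces $t\le p\,|\bx|$ for
a prescribed number $p$, with near-equality only if $\bx$ is spread over
linearly many coordinates. Each coordinate is then replaced by a class of $K$
coordinates, and random checks are added. With all checks present,
Lemma~\ref{lem:avoid} prevents an extremal $\bx$ from sitting on a single
coordinate in every class. With subexponentially many checks, a random choice of
one coordinate per class survives. The resulting gain in $\|\bx\|^2$ is only of
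order $1/n$, so $p$ has to be adjustable to that precision.

\subsection{The Base Coset}

The building block has constant size. It has several states $s$, each with a
prescribed density $p(s)$.

\begin{lemma}\label{lem:gadget}
  Let $p(s)\in(0,1/2)$, $s\in\ff_2^\nu$, be rational numbers, and suppose that
  $\theta(s)=1-2p(s)$ fulfils $\max_s\theta(s)^2<\min_s\theta(s)$. Then there
  are a finite set $\Omega$ and an affine subspace
  $G\subseteq\ff_2^\nu\times\ff_2^\Omega$ such that the sets
  $G_s=\{\bg:(s,\bg)\in G\}$ have the following properties.
  \begin{enumerate}
  \item[(a)] Every $\bg\in G_s$ has weight at least $p(s)|\Omega|$.
  \item[(b)] For every $s$ and every nonnegative $\by\in\rr^\Omega$ there is a
    $\bg\in G_s$ with $\by(\bg)\le p(s)|\by|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $L$ be a large even integer such that all $Lp(s)$ are even integers. Let
  $\Omega$ be the set of tuples $\omega=(\omega_s)_s$ of subsets of
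  $\{1,\dots,L\}$ with $|\omega_s|=Lp(s)$. For an arbitrary tuple $U=(U_s)_s$ of
  subsets of $\{1,\dots,L\}$ define, modulo $2$,
  \[ s_U=\sum_s|U_s|\,s\,,\qquad \bg_U(\omega)=\sum_s|U_s\cap\omega_s|\,. \]
  Both depend linearly on the indicator vector of $U$. So the pairs
  $(s_U,\bg_U)$ with $\sum_s|U_s|$ odd form an affine subspace $G$.

  For each $s$ there are $L$ tuples in which $U_s$ is a singleton and all other
  sets are empty. They give words of $G_s$ of weight exactly $p(s)|\Omega|$, and
  each $\omega$ lies in exactly $Lp(s)$ of these words. Averaging over them
  proves~(b).

  For (a), note that complementing one of the sets $U_s$ changes neither $s_U$,
  nor $\bg_U$, nor the parity of $\sum_s|U_s|$. So we may assume that
  $|U_s|\le L/2$ for all $s$. The case $\sum_s|U_s|=1$ was just treated, so let
  $\sum_s|U_s|\ge3$. We have
  \[ 1-2\wt(\bg_U)/|\Omega|=\prod_sb_s(|U_s|)\,, \]
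  where $b_s(i)$ is the mean of $(-1)^{|X\cap\omega_s|}$ for a fixed set $X$ of
  size $i$. For fixed $i$ we have $b_s(i)\to\theta(s)^i$ as $L\to\infty$. For
  $i_0\le i\le L/2$, pair $i_0$ elements of $X$ with $i_0$ elements outside $X$.
  Exchanging the two elements of the first pair that $\omega_s$ separates is a
  sign-reversing involution. Thus $|b_s(i)|$ is at most the probability that no
  pair is separated, which tends to $((1+\theta(s)^2)/2)^{i_0}$. Taking $i_0$
  large, we conclude that
  \[ \limsup_{L\to\infty}\ \max_{2\le i\le L/2}|b_s(i)|\le\theta(s)^2\,. \]
  Now either some $|U_s|\ge2$, or at least three of the $U_s$ are singletons.
  In both cases the product is at most $\max_s\theta(s)^2+o(1)$. For large $L$
  this is less than $\min_s\theta(s)$, which proves~(a).
\end{proof}

We now join $m$ such blocks along the edges of an expander.

\begin{lemma}\label{lem:base}
  Let $p^*\in(0,1/2)$ be irrational. There are a positive integer $M_0$,
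  constants $B\ge1$, $\kappa>0$ and $q_0,q_1\in[1/M_0,1]$, and an irrational
  $\alpha\in(0,1)$ with the following property. Let $m$ be sufficiently large,
  let $0\le\ell\le m$, and put
  \[ M=M_0m\,,\qquad p=p^*-\kappa\Big(\alpha-\frac{\ell}{m}\Big)\,,\qquad
     Q=\frac{(m-\ell)q_0+\ell q_1}{m^2}\le\frac1m\,. \]
  Then there is a coset $A_0$ of a subspace $D_0\subseteq\ff_2^M$ such that,
  with $f(\by)=\min_{\ba\in A_0}\by(\ba)$:
  \begin{enumerate}
  \item[(a)] Every probability vector $\by$ has $f(\by)\le p$. Moreover, there
    is a probability vector $\by'$ with $\|\by'\|^2\le Q$ and
    $|\by-\by'|\le B\,(p-f(\by))$.
  \item[(b)] There is a probability vector $\bpi$ with $f(\bpi)=p$,
    $\|\bpi\|^2=Q$ and $\max_i\pi_i\le1/m$ that satisfies every $\bh\in D_0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By~\cite{Bollobas} there is an even $\Delta$ such that, for all large $m$,
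  some $\Delta$-regular graph on a set $V$ of $m$ vertices has at least $4|S|$
  edges leaving each set $S$ with $|S|\le m/2$. Choose rational numbers $p_0$
  and $\kappa>0$ such that
  \[ \alpha=\frac{p^*-p_0}{\kappa}-\frac\Delta2\in(0,1)\,, \]
  and put $p(s)=p_0+\kappa\wt(s)$ for $s\in\ff_2^{\Delta+1}$. All $p(s)$ lie
  within $\kappa(\Delta+1)$ of $p^*$, so Lemma~\ref{lem:gadget} applies if
  $\kappa$ is small enough. Let $\Omega$ and $G$ be as in that lemma, and let
  $M_0=|\Omega|$. Note that $p=p_0+\kappa(\Delta/2+\ell/m)$.

  Call the last bit of a state its \emph{type}. For $\sigma\in\{0,1\}$, let
  $F_\sigma$ be the polytope of probability vectors $\by\in\rr^\Omega$ with
  $\by(\bg)\ge p(s)$ for all states $s$ of type $\sigma$ and all $\bg\in G_s$.
  It contains the uniform vector, by Lemma~\ref{lem:gadget}(a). Let $q_\sigma$
  be the maximum of $\|\by\|^2$ on $F_\sigma$.

  Give type $\sigma(v)=1$ to the vertices of a set $V_1$ of size $\ell$, and
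  type $0$ to all others. An orientation of the graph assigns to each vertex $v$
  a state $s_v$. Its first $\Delta$ bits indicate which of the edges at $v$
  point towards $v$, and its last bit is $\sigma(v)$. The tuples $(s_v)_v$
  obtained in this way form an affine space, because the only condition on the
  first $\Delta$ bits is that the two bits of each edge add up to $1$. Hence
  \[ A_0=\{(\bg_v)_{v\in V}\;:\;\text{for some orientation, }
     \bg_v\in G_{s_v}\text{ for all }v\}\subseteq\ff_2^{V\times\Omega} \]
  is a projection of an affine space, and so is a coset of some subspace $D_0$.

  \emph{Proof of (a).} Write $\by=(\by_v)_v$, $z_v=|\by_v|$ and
  $Z=\sum_v|z_v-1/m|$. Let $f_s(\by_v)=\min_{\bg\in G_s}\by_v(\bg)$. For every
  orientation, Lemma~\ref{lem:gadget}(b) gives
  \begin{equation}\label{eq:orient}
    f(\by)\le\sum_vf_{s_v}(\by_v)\le\sum_vp(s_v)z_v\,.
  \end{equation}
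  The mean of the right-hand side over all orientations is
  \[ Y=p_0+\frac{\kappa\Delta}{2}+\kappa\sum_{v\in V_1}z_v
      =p+\kappa\sum_{v\in V_1}\Big(z_v-\frac1m\Big)\le p+\frac{\kappa Z}{2}\,. \]
  Let $z^*$ be a median of the $z_v$. Applying the expansion property to the
  level sets above and below $z^*$, we get
  \[ \sum_{\text{edges }uv}|z_u-z_v|\ge4\sum_v|z_v-z^*|\ge2Z\,. \]
  Direct each edge towards an endpoint with the smaller value $z_v$. Then the
  right-hand side of~\eqref{eq:orient} equals
  $Y-\frac\kappa2\sum_{uv}|z_u-z_v|\le p-\kappa Z/2$. With
  $\epsilon=p-f(\by)$ we have thus shown that
  \begin{equation}\label{eq:Z}
    0\le\kappa Z/2\le\epsilon\,.
  \end{equation}

  Let $\epsilon_v$ be the mean of the nonnegative numbers
  $p(s)z_v-f_s(\by_v)$ over the $2^\Delta$ states of type $\sigma(v)$. Under a
  uniformly random orientation, $s_v$ is uniform on these states. Averaging the
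  first inequality in~\eqref{eq:orient} therefore gives
  $f(\by)\le Y-\sum_v\epsilon_v$. By~\eqref{eq:Z} it follows that
  $\sum_v\epsilon_v\le2\epsilon$.

  Hoffman's bound~\cite{Hoffman} states that the distance from a point to the
  solution set of a fixed feasible system of linear inequalities is at most a
  constant times the largest violation. If $z_v>0$, then $\by_v/z_v$ violates
  the inequalities of $F_{\sigma(v)}$ by at most $2^\Delta\epsilon_v/z_v$. So
  there are $\by_v''\in F_{\sigma(v)}$ with
  $|\by_v-z_v\by_v''|\le B_0\epsilon_v$, where $B_0$ does not depend on $m$ or
  $\ell$. (If $z_v=0$, any choice will do.) The probability vector
  $\by'=(\by_v''/m)_v$ has $\|\by'\|^2\le Q$, and
  \[ |\by-\by'|\le B_0\sum_v\epsilon_v+Z\le(2B_0+2/\kappa)\,\epsilon\,. \]

  \emph{Proof of (b).} Let $\bpi=(\bpi_v/m)_v$, where
  $\bpi_v\in F_{\sigma(v)}$ has $\|\bpi_v\|^2=q_{\sigma(v)}$. Then
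  $\|\bpi\|^2=Q$, and all entries are at most $1/m$. Every orientation has
  $\sum_vp(s_v)=mp$. Hence $f(\bpi)\ge p$, and equality holds by~(a).

  Suppose that $\xi=2\pi_i-\bpi(\bh)>0$ for some $\bh\in D_0$ and
  $i\in\supp\bh$. Note that $\xi\le\pi_i$. Every $\ba\in A_0$ with $a_i=1$ has
  $\bpi(\ba)\ge\bpi(\ba+\bh)+\xi\ge p+\xi$. Lowering $\pi_i$ by $\xi$ therefore
  yields a nonnegative vector of sum $1-\xi$ on which $f$ is still at least
  $p$. After rescaling, this contradicts~(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:awgnc}}

\emph{Step 1: The parameters.} Let $j=2$, unless $2d$ is a square. In that case
$d\ge18$, and we let $j=3$. In both cases $jd$ is not a square and $d>4j$. (This
is where $d\ge9$ is used.) Hence
\[ p^*=\frac1{\sqrt{jd}-j} \]
is irrational, and $0<p^*<1/j\le1/2$. We will take $\mu=1$. For a probability
vector $\bx$ we then have
\begin{equation}\label{eq:psi}
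  \w_{\AWGNC}([\bx,t])\ge d\iff\|\bx\|^2\le\psi(t)\,,\qquad\text{where }
  \psi(t)=\frac{(1+jt)^2}{d}-jt^2\,.
\end{equation}
The function $\psi$ is concave, with $\psi(0)=1/d$ and $\psi(p^*)=0$. In
particular $\psi'(p^*)<0$.

Apply Lemma~\ref{lem:base} to $p^*$. We want to choose $m$ and $\ell$ such that
\begin{equation}\label{eq:window}
  Q-\frac{4p^2}{M}\le\psi(p)<Q\qquad\text{and}\qquad 0<p<p^*\,.
\end{equation}
Put $\xi=\alpha m-\ell$ and $q=(1-\alpha)q_0+\alpha q_1$. If $\xi$ stays
bounded, then $p=p^*-\kappa\xi/m$ gives
\[ m\psi(p)=\kappa|\psi'(p^*)|\,\xi+O(1/m)\,,\qquad mQ=q+O(1/m)\,,\qquad
   m\cdot\frac{4p^2}{M}=\frac{4{p^*}^2}{M_0}+O(1/m)\,. \]
Let $J$ be a compact interval of positive length on which
$q-4{p^*}^2/M_0<\kappa|\psi'(p^*)|\,\xi<q$. Its elements are positive, since
$q\ge1/M_0$. Then~\eqref{eq:window} holds whenever $m$ is large and $\xi\in J$.
As $\alpha$ is irrational, the sequence $\alpha m$ visits $J$ modulo $1$ with
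bounded gaps. From now on $m$ is a large index of such a visit, and $\ell$ is an
integer with $\alpha m-\ell\in J$. Note that $0\le\ell\le m$.

\medskip\emph{Step 2: The code.} Put
\[ \beta=\min\Big\{\frac1{16Bd}\,,\ \frac{1-jp^*}{4d}\Big\}\,,\qquad
   \gamma=\frac{\beta(1-2p^*)}{2}\,. \]
Let $K$ be a large perfect square, independent of $m$. Divide $N=KM$
coordinates into $M$ \emph{classes} of size $K$. For $\bb\in\ff_2^M$, let
$\hat\bb\in\ff_2^N$ be equal to $b_i$ on the $i$th class. Let
$\bar\bpi\in\rr^N$ be equal to $\pi_i/K$ on the $i$th class.

Let $\bW$ be an $r\times N$ binary matrix, $r=\sqrt K\,M$, whose entries are
independently equal to $1$ with probability $\beta$. A sum of $s\ge1$ such bits
equals $1$ with probability $\beta_s=(1-(1-2\beta)^s)/2\in[\beta,1/2]$. With
probability tending to $1$ as $m\to\infty$, the following statements hold.
\begin{enumerate}
\item[(W1)] Any $M+1$ columns of $\bW$ are linearly independent.
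\item[(W2)] Every column has at least $\beta r/2$ ones, and any two columns have
  at most $2\beta^2r$ ones in common.
\item[(W3)] For all $\bb\in\ff_2^M$ and all $\bze\in\ff_2^r$ of weight $s\ge1$,
  \[ \bar\bpi(\hat\bb+\bze\bW)\ge\beta_s+(1-2\beta_s)\,\bpi(\bb)-\gamma\,. \]
\end{enumerate}
Indeed, (W1) fails with probability at most
$(eK)^{M+1}(1-\beta)^{\sqrt KM}$, and (W2) fails with probability at most
$N^2e^{-\Omega(m)}$. In (W3) the right-hand side is the mean of the left-hand
side minus $\gamma$, and $\|\bar\bpi\|^2\le1/(Km)$. So (W3) fails with
probability at most $2^{(1+\sqrt K)M_0m}\exp(-2\gamma^2Km)$. All three bounds
tend to $0$ if $K$ is large enough.

Fix such a matrix $\bW$, and define
\[ D=\{\hat\bh+\bze\bW:\bh\in D_0,\ \bze\in\ff_2^r\}\,,\quad
   A=\{\hat\ba+\bze\bW:\ba\in A_0,\ \bze\in\ff_2^r\}\,,\quad
   \code=\code(A;1,j,d)\,. \]
Since the permitted values of $m$ have bounded gaps, every large length $n$ is
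reached with $n=N+O(1)$. The dimension is at least $N(1-1/K-1/\sqrt K)$, which
exceeds $Rn$ if $K$ and $n$ are large.

\medskip\emph{Step 3: The redundancy is finite.} Let $(\bx,t)$ be admissible,
with $|\bx|=1$. Sum~\eqref{eq:cone} over the rows of $\bW$ that contain a given
coordinate. By (W2) this shows that
\begin{equation}\label{eq:small}
  \text{every entry of $\bx$ is at most }4\beta\,.
\end{equation}
Let $y_i$ be the sum of $\bx$ over the $i$th class. Since
$\bx(\hat\ba)=\by(\ba)$, we have $t\le f(\by)\le p$. Lemma~\ref{lem:base}(a)
provides a probability vector $\by'$ with $\|\by'\|^2\le Q$ and
$|\by-\by'|\le B(p-t)$.

Let $\bx'$ be obtained by scaling $\bx$ down on each class $i$ so that its sum
there becomes $\min\{y_i,y_i'\}$. Then $|\bx-\bx'|\le|\by-\by'|$,
and~\eqref{eq:small} gives
\begin{equation}\label{eq:trim}
  \|\bx\|^2-\|\bx'\|^2\le8\beta\,|\bx-\bx'|\le\frac{p-t}{2d}\,.
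\end{equation}
Let $T$ consist of the position of one largest entry of $\bx$ in each class. By
(W1) and Lemma~\ref{lem:avoid} we have $\bx(T)\le1-2t$. Let $\nu_i$ be the
minimum of $y_i'$ and the largest entry of $\bx$ in class $i$. Then
$\sum_i(y_i'-\nu_i)\ge2t$. In class $i$, the entries of $\bx'$ are at most
$\nu_i$ and their sum is at most $y_i'$. Therefore, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:gain}
  \|\by'\|^2-\|\bx'\|^2\ge\sum_iy_i'(y_i'-\nu_i)\ge\sum_i(y_i'-\nu_i)^2
  \ge\frac{4t^2}{M}\,.
\end{equation}
For $M\ge8d$ we have $4(p^2-t^2)/M\le(p-t)/(2d)$. Combining this
with~\eqref{eq:trim}, \eqref{eq:gain} and~\eqref{eq:window}, we obtain
\[ \|\bx\|^2\le Q-\frac{4p^2}{M}+\frac{p-t}{d}\le\psi(p)+\frac{p-t}{d}\,. \]
On the other hand, $\psi(p)<1/m\le1/(2d)$ and $p<1/2$. So concavity gives
\[ \psi(t)\ge\psi(p)+\frac{p-t}{p}\big(\psi(0)-\psi(p)\big)
   \ge\psi(p)+\frac{p-t}{d}\,. \]
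Thus $\|\bx\|^2\le\psi(t)$. By~\eqref{eq:psi} and Lemma~\ref{lem:reduction}(a),
the code has minimum distance $d$ and $\rho_{\AWGNC}(\code)$ is finite.

\medskip\emph{Step 4: The redundancy is exponential.} Choose one coordinate in
each class, uniformly and independently. Let $\bx$ be equal to $\pi_i$ at the
coordinate chosen in class $i$, and zero elsewhere. Put $t=p$, which for large
$m$ is at least $1/m\ge\max_i\pi_i$. We have $\|\bx\|^2=Q>\psi(p)$. Hence
$\w_{\AWGNC}([\bx,t])$ equals a number $d'<d$ that does not depend on the
choices.

Consider a word $\bv=\hat\bb+\bze\bW$ with $\bb\in D_0$ or $\bb\in A_0$.

\emph{Case 1: $\bze=\bm0$.} By Lemma~\ref{lem:base}(b), the vector $\bx$
satisfies $\bv$ if $\bb\in D_0$, and $\bx(\bv)=\bpi(\bb)\ge t$ if $\bb\in A_0$.

\emph{Case 2: $\bze\ne\bm0$.} Here $\bx(\bv)$ is a sum of independent variables
with values in $[0,\pi_i]$, and its mean is $\bar\bpi(\bv)$. Since
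$\sum_i\pi_i^2\le1/m$, we have $\bx(\bv)\ge\bar\bpi(\bv)-\gamma/2$, except with
probability at most $\eta=\exp(-\gamma^2m/2)$. Assume that this inequality
holds. If $\bb\in A_0$, then (W3) gives
$\bar\bpi(\bv)\ge p+\beta(1-2p)-\gamma\ge p+\gamma$, so $\bx(\bv)\ge t$. If
$\bb\in D_0$, then (W3) gives $\bar\bpi(\bv)\ge\beta-\gamma\ge\gamma$. So
$\bx(\bv)\ge\gamma/2\ge2/m$, and $\bx$ satisfies $\bv$.

By Lemma~\ref{lem:reduction}(b), we conclude that
$\rho_{\AWGNC}(\code)\ge\exp(\gamma^2m/2)=2^{\Omega(n)}$.

\medskip\emph{Step 5: The BSC redundancy is linear.} By Step~3, the linear
inequality $t\le p\,|\bx|$ holds on $\cK^*(\code)$. As in the proof of
Proposition~\ref{prop:upper}, at most $n$ dual codewords imply it. Let $\bH$
consist of these words and three more groups of at most $n$ rows each: the rows
of $\bW$; rows of weight $2$ and $1$ for the repeated and the zero coordinates;
and a basis of $\code^\perp$. Every vector in $\cK(\bH)$ is the sum of some
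$[\bx,t]$ and a nonnegative multiple of the codeword supported on the third
part. Here $t\le p^*|\bx|$, and all entries of $\bx$ are at most $4\beta|\bx|$,
as in~\eqref{eq:small}. Thus
\[ 2\,\Phi_{[\bx,t]}(d/2)\le2jt+4\beta d\,|\bx|
   \le jt+(jp^*+4\beta d)\,|\bx|\le\big|[\bx,t]\big|\,. \]
By~\eqref{eq:convex} we get $\w_{\BSC}^{\min}(\bH)=d$, and so
$\rho_{\BSC}(\code)\le4n$. \qed


\section{Comparison}\label{sec:comparison}

Proposition~\ref{prop:upper} and the two theorems lead to the following
conclusions.

\begin{itemize}
\item Among codes of length $n$, the largest finite AWGNC redundancy and the
  largest finite BSC redundancy are both $2^{\Theta(n)}$. So the upper bound
  in~\eqref{eq:trivial} cannot be replaced by $2^{o(n)}$ for either channel. For
  the max-fractional weight it can be replaced by $n^2+n$.
\item A finite BSC redundancy of size $2^{\Omega(n)}$ requires $d=\Omega(n)$. A
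  finite AWGNC redundancy of this size already occurs for $d=9$.
\item In the examples compared in~\cite{ZFS} one has
  $\rho_{\AWGNC}\le\rho_{\BSC}$. In general, neither quantity is bounded by a
  polynomial in the other one and $n$, except in the trivial sense that the
  other one is infinite. More precisely, Theorem~\ref{thm:awgnc} gives
  $\rho_{\BSC}\le4n$ with $\rho_{\AWGNC}$ finite and exponential. The reverse
  separation is given by the next proposition.
\end{itemize}

\begin{proposition}\label{prop:reverse}
  For all sufficiently large $n$ there is a code of length $n$ and minimum
  distance $6$ with $\rho_{\AWGNC}\le4n$ and $\rho_{\BSC}=\infty$.
\end{proposition}

\begin{proof}
  Repeat Step~2 of Section~\ref{sec:awgnc} with $\beta=1/100$, with a base coset
  for an irrational $p^*\in(0.35,0.4)$, with any large $m$, and with
  $\ell=\lfloor\alpha m\rfloor$, so that $0.35<p<p^*$. Let
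  $\code=\code(A;1,3,6)$. As in Step~5, at most $4n$ rows force
  $t\le p\,|\bx|$ and $\max_ix_i\le4\beta|\bx|$. For $|\bx|=1$ this gives
  $\|\bx\|^2\le0.04$. The concave function $(1+3t)^2/6-3t^2$ is at least $1/6$
  on $[0,0.4]$. By~\eqref{eq:psi} and~\eqref{eq:convex}, the minimum distance is
  $6$ and $\rho_{\AWGNC}(\code)\le4n$.

  Now take $\bx=\bar\bpi$ and $t=p$. As in Step~4, Lemma~\ref{lem:base}(b) and
  (W3) show that $\bx(\ba)\ge t$ for all $\ba\in A$, and that $\bx$ satisfies
  every word of $D$ with $\bze\ne\bm0$. It also satisfies the words $\hat\bh$,
  because it is constant on classes of size $K\ge2$. The three entries $t$ of
  $[\bx,t]$ have sum $3p>1$, so $\w_{\BSC}([\bx,t])<6$.
  Lemma~\ref{lem:reduction}(b) applies for every $\eta>0$, and hence
  $\rho_{\BSC}(\code)=\infty$.
\end{proof}

We note the limits of these results. The constructions are probabilistic, and
we have not optimized the constants $\delta$, which are small. In all our codes
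the minimum distance is attained on a direct summand that is a repetition code.
Theorem~\ref{thm:awgnc} concerns reaching $d$ exactly: unlike
Theorem~\ref{thm:bsc}, it does not show that subexponentially many rows lose a
constant factor.


\end{document}
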